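\documentclass[12pt]{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,booktabs,tabularx}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Wilks' theorem for divide-and-conquer empirical likelihood by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ma, Wang and Zhou that the empirical likelihood statistic built from the block estimators of a massive data set is asymptotically chi-square. The proof rests on one least-squares fit. Its residuals bound the likelihood ratio from below, its fitted values bound the ratio from above, and the two bounds agree to second order. The maximizing weights and their Lagrange multiplier are never studied, and no separate convex hull argument is needed. One hypothesis of the original theorem turns out to be unnecessary.
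\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Divide-and-conquer; empirical likelihood; least squares; Wilks' theorem.
\end{quote}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62G20; secondary 62G10.
\end{quote}

\section{Introduction}

A data set that is too large to be processed at once can be cut into blocks, and the estimates from the blocks can be averaged. This divide-and-conquer (DAC) scheme gives a point estimate cheaply. To obtain tests and confidence regions as well, \citet{MWZ} applied the empirical likelihood (EL) of \citet{Owen1988,Owen1990} to the block estimates. Their main result is a Wilks theorem for the resulting ratio.

Their proof follows \citet{Owen1990}. The maximizing weights are written in terms of a Lagrange multiplier, which is the root of a nonlinear equation. One bounds this root, expands it, and substitutes the expansion into the likelihood. However, the root must first be known to exist, which requires the true value to lie inside the convex hull of the data. \citet{Owen2001} checks this for a fixed distribution by a Glivenko--Cantelli theorem over half-spaces, and \citet{MWZ} leave it implicit. \citet{HMV} shortened the calculation by approximating the dual criterion with a quadratic function, but they assume the convex hull condition and still bound the root. \citet[Lemma 5.2]{PS} proved a deterministic inequality between the EL statistic and a quadratic form. It is the closest result we know to our Lemma~\ref{lem2}, and it too is obtained by showing that the root exists and estimating it. The same route is taken in recent work such as \citet{SX}.

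A second line of work deals with the weights directly. \citet{DGN} approximate the set of means that can be reached within a divergence ball. \citet{Namkoong} shows, for triangular arrays and general divergences, that the cost of moving the mean is locally quadratic, starting from the least-squares weights. These results describe the likelihood on a whole neighborhood, which is more than Wilks' theorem requires.

In this paper, we regress the constant $1$ on the $K$ block estimates, centered at the true value. Let $u_1,\dots,u_K$ be the fitted values. Whenever all $|u_k|<1$, the EL ratio $\cR$ satisfies
\begin{equation}\label{sandwich}
\prod_{k=1}^K(1-u_k)e^{u_k}\;\le\;\cR\;\le\;\prod_{k=1}^K\frac1{1+u_k}.
\end{equation}
The left inequality holds because the normalized residuals are feasible weights. The right one is the inequality of arithmetic and geometric means. Both sides are close to $\exp(-\frac12\sum_k u_k^2)$, and the theorem follows.

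Each ingredient is known. The normalized residuals are the Euclidean likelihood weights of \citet{Owen1991}; see also \citet{BR} and \citet[Appendix A]{Namkoong}. The regression coefficient is the usual first-order approximation to the multiplier. The right inequality is weak duality at a trial point, a standard device used for example by \citet{LC}. Our contribution is to pair the two bounds at the same fit, so that they replace the whole analysis of the optimization problem.

Section~\ref{sec2} states the results and compares the proofs. The Appendix contains the complete argument. The only limit theorems it uses are the classical central limit theorem, Slutsky's theorem and the continuous mapping theorem.

\section{Methodology}\label{sec2}

We keep the setting of \citet{MWZ}. A sample of $n=Km$ independent and identically distributed (i.i.d.) observations is split at random into $K$ blocks of size $m$. Block $k$ yields an estimator $\widehat\theta_{km}$ of a parameter $\theta\in\R^p$, and the DAC estimator is the average $\widetilde\theta_n=K^{-1}\sum_{k=1}^K\widehat\theta_{km}$. The dimension $p$ is fixed, and all limits are taken as $K,m\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Their hypotheses are the following.

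\begin{assumption}\label{as1}
For $k=1,\dots,K$,
$$
\sqrt m(\widehat\theta_{km}-\theta)=\frac1{\sqrt m}\sum_{i=1}^m\eta_{ki}+R_{km},
$$
where $R_{km}=o_p(1)$, and the vectors $\eta_{ki}$, $k,i\ge1$, are i.i.d.\ with mean zero, non-singular covariance matrix $\Sigma$ and $\E\|\eta_{11}\|^4<\infty$.
\end{assumption}

\begin{assumption}\label{as2}
The remainders and the number of blocks satisfy:
\begin{enumerate}
\item[A2.1] $R_n:=K^{-1/2}\sum_{k=1}^KR_{km}=o_p(1)$;
\item[A2.2] $\max_{1\le k\le K}\|R_{km}\|=o_p(m^{-\alpha})$ for some $\alpha>0$;
\item[A2.3] $K=O(m^{4\alpha})$.
\end{enumerate}
\end{assumption}

The $\eta_{ki}$ are i.i.d.\ across blocks as well as within them. This reflects the disjointness of the blocks, and \citet{MWZ} state it in the proof of their Lemma~2. Their first result concerns the DAC estimator.

\begin{theorem}[\citealp{MWZ}]\label{thm1}
If Assumptions \ref{as1} and \ref{as2} hold, then $\sqrt n(\widetilde\theta_n-\theta)\dto N(0,\Sigma)$.
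\end{theorem}

EL allows inference without an estimate of $\Sigma$. Put $Y_{km}=\sqrt m\,\widehat\theta_{km}$ and $\mu=\sqrt m\,\theta$, and define
\begin{equation}\label{EL}
\cR(\mu)=\max\Big\{\prod_{k=1}^KK\omega_k\ \Big|\ \omega_k\ge0,\ \sum_{k=1}^K\omega_k=1,\ \sum_{k=1}^K\omega_k(Y_{km}-\mu)=0\Big\}.
\end{equation}
We call weights that meet these constraints \emph{feasible}, and set $\cR(\mu)=0$ if there are none. The main theorem is as follows.

\begin{theorem}[\citealp{MWZ}]\label{thm2}
If Assumptions \ref{as1} and \ref{as2} hold, then
$$
-2\log\cR(\mu)\dto\chi^2_p .
$$
\end{theorem}

\begin{remark}
Our proof gives slightly more. From Assumption~\ref{as2} it uses only A2.1 and $\max_k\|R_{km}\|=o_p(1)$. Hence A2.3 and the rate in A2.2 can both be dropped. The proof also shows that strictly positive feasible weights exist with probability tending to one.
\end{remark}

Like the earlier proofs, ours needs three facts about the vectors $Y_{km}-\mu$: their normalized sum is asymptotically normal, their second-moment matrix converges, and none of them is large. These are Theorem~\ref{thm1} and Lemma~\ref{lem1}. Table~\ref{tab1} lists what each proof must do beyond these facts and a Taylor expansion of the logarithm.

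\begin{table}[htbp]
\centering\small
\renewcommand\arraystretch{1.25}
\caption{The remaining steps in different proofs.}\label{tab1}
\medskip
\begin{tabularx}{\textwidth}{lX}
\toprule
Proof & Steps\\
\midrule
\citet{Owen2001}; \citet{MWZ} & Convex hull condition; Lagrange representation; rate of the multiplier; expansion of the multiplier.\\
\citet{HMV} & Convex hull condition (assumed); dual representation; rate of the multiplier; comparison of two suprema.\\
\citet{PS} & Existence of the multiplier; Lagrange representation; bound on the multiplier; expansion of the multiplier.\\
\citet{DGN}; \citet{Namkoong} & Quadratic approximation of an optimization over the weights, for a divergence ball or for all nearby means.\\
This paper & Normal equations; inequality of arithmetic and geometric means.\\
\bottomrule
\end{tabularx}
\end{table}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
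\setcounter{equation}{0}
\section*{Appendix}

Sums and maxima over $k$ run from $1$ to $K$. Write
$$
W_k=\frac1{\sqrt m}\sum_{i=1}^m\eta_{ki},\qquad D_k=Y_{km}-\mu=W_k+R_{km},
$$
$$
T_K=\frac1{\sqrt K}\sum_kD_k,\qquad S_K=\frac1K\sum_kD_kD_k^\top .
$$

\noindent{\bf Proof of Theorem \ref{thm1}.}
Since $n=Km$,
$$
\sqrt n(\widetilde\theta_n-\theta)=T_K=\frac1{\sqrt n}\sum_k\sum_{i=1}^m\eta_{ki}+R_n .
$$
The double sum has $n$ i.i.d.\ terms, and $R_n=o_p(1)$ by A2.1. The central limit theorem and Slutsky's theorem give $T_K\dto N(0,\Sigma)$. \qed

\bigskip
Two lemmas lead to Theorem~\ref{thm2}. The first recovers the conclusions of Lemmas 1 and 2 of \citet{MWZ}. It uses fourth moments as they do, but avoids A2.3.

\begin{lemma}\label{lem1}
If Assumption \ref{as1} holds and $r:=\max_k\|R_{km}\|=o_p(1)$, then $\max_k\|D_k\|=o_p(K^{1/2})$ and $S_K\pto\Sigma$.
\end{lemma}

\begin{proof}
Expand $m^2\,\E\|W_k\|^4$ into the terms $\E[(\eta_{ki_1}^\top\eta_{ki_2})(\eta_{ki_3}^\top\eta_{ki_4})]$. A term vanishes unless $i_1,\dots,i_4$ are equal in pairs. This leaves at most $3m^2$ terms, each at most $\E\|\eta_{11}\|^4$ by H\"older's inequality. So $\E\|W_k\|^4\le C:=3\,\E\|\eta_{11}\|^4$. The matrices $W_kW_k^\top$ are independent, with mean $\Sigma$ and norm $\|W_k\|^2$. Therefore
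$$
\E\max_k\|W_k\|^4\le CK,\qquad \E\Big\|\frac1K\sum_kW_kW_k^\top-\Sigma\Big\|^2\le\frac CK .
$$
The first bound gives $\max_k\|D_k\|\le O_p(K^{1/4})+r=o_p(K^{1/2})$. The second gives $S_K\pto\Sigma$, because $\E\|W_k\|\le C^{1/4}$ and hence
\[
\Big\|S_K-\frac1K\sum_kW_kW_k^\top\Big\|\le\frac{2r}K\sum_k\|W_k\|+r^2=o_p(1). \qedhere
\]
\end{proof}

The second lemma is deterministic and holds for arbitrary $D_1,\dots,D_K\in\R^p$.

\begin{lemma}\label{lem2}
Let $b\in\R^p$ solve the normal equations $S_Kb=K^{-1}\sum_kD_k$. Put $u_k=b^\top D_k$, $Q=\sum_ku_k$ and $\delta=\max_k|u_k|$. If $\delta\le1/2$, then $\cR(\mu)>0$ and
$$
|-2\log\cR(\mu)-Q|\le2\delta Q .
$$
\end{lemma}

\begin{proof}
The normal equations say that
\begin{equation}\label{normal}
\sum_k(1-u_k)D_k=0 .
\end{equation}
Multiplying by $b^\top$ gives $\sum_ku_k^2=Q$. For $|t|\le1/2$, the power series of the logarithm shows that $\log(1+t)\ge t-t^2/2-|t|^3$. Hence, for either sign,
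\begin{equation}\label{taylor}
\sum_k\log(1\pm u_k)\ge\pm Q-\frac Q2-\delta Q .
\end{equation}

\emph{Lower bound.} The numbers $1-u_k$ are positive and add up to $K-Q$. By \eqref{normal}, the weights $\omega_k=(1-u_k)/(K-Q)$ are feasible. Using $-K\log(1-Q/K)\ge Q$ and \eqref{taylor}, we get
$$
\log\cR(\mu)\ge\sum_k\log(1-u_k)-K\log\Big(1-\frac QK\Big)\ge-\frac Q2-\delta Q .
$$

\emph{Upper bound.} For any feasible weights, the $K$ numbers $K\omega_k(1+u_k)$ are nonnegative, and their arithmetic mean is $\sum_k\omega_k+b^\top\sum_k\omega_kD_k=1$. Their product is therefore at most $1$. By \eqref{taylor},
\[
\log\cR(\mu)\le-\sum_k\log(1+u_k)\le-\frac Q2+\delta Q . \qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}.}
Lemma~\ref{lem1} applies by A2.2, so $S_K$ is invertible with probability tending to one. It suffices to work on that event, where $b=K^{-1/2}S_K^{-1}T_K$ solves the normal equations. Theorem~\ref{thm1}, Lemma~\ref{lem1}, Slutsky's theorem and the continuous mapping theorem give
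$$
Q=T_K^\top S_K^{-1}T_K\dto\chi^2_p,\qquad
\delta\le\|S_K^{-1}T_K\|\cdot K^{-1/2}\max_k\|D_k\|=o_p(1).
$$
Thus $\delta\le1/2$ with probability tending to one, and $\delta Q=o_p(1)$. By Lemma~\ref{lem2}, $-2\log\cR(\mu)=Q+o_p(1)\dto\chi^2_p$. \qed

\end{document}
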